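\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{{\mathbb E}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Hypercontractive Inequality for Bounded Fourier Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A function $f:\{-1,1\}^n\to\mathbb{R}$ has width at most $\rho$ if no variable occurs in more than $\rho$ terms of its Fourier expansion. For $\rho\ge1$, Gutin and Yeo proved that such a function satisfies $\|f\|_q\le((2r)!\rho^{r-1})^{1/(2r)}\|f\|_p$, where $q>p\ge2$ and $r=\lceil q/2\rceil$. By a separate argument they proved that $\|f\|_4\le(2\rho+1-2\rho/m)^{1/4}\|f\|_2$, where $m\ge1$ is the number of terms. We derive both inequalities from one short lemma, which uses only a union bound, the Cauchy--Schwarz Inequality and Parseval's Identity. We also give a short induction that lowers $(2r)!$ to $(2r-1)!!$, which is optimal for $\rho=1$. It follows that $\|f\|_{2r}\le\sqrt{r\rho}\,\|f\|_2$ for all positive integers $r$ and $\rho$, as Gutin and Yeo conjectured up to a constant factor.
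\end{abstract}

\section{Introduction}

Comparing the norms of a {\em pseudo-Boolean function} $f:\{-1,1\}^n\to\mathbb{R}$ is a basic step in many arguments in computer science and combinatorics (cf. \cite{OD}). Such a function has a unique Fourier expansion
$$f(x)=\sum_{I\subseteq[n]}\hat f(I)\chi_I(x),\qquad \chi_I(x)=\prod_{i\in I}x_i,$$
where $[n]=\{1,\ldots,n\}$. Put ${\cal F}=\{I:\hat f(I)\ne0\}$ and $m=|{\cal F}|$. The {\em degree} of $f$ is the largest size of a member of $\cal F$. The {\em width} of $f$ is the largest number of members of $\cal F$ that share an element.

Expectations are taken over a uniformly random point of $\{-1,1\}^n$, and $\|f\|_p=(\Exp[|f|^p])^{1/p}$ for $p\ge1$. This norm is non-decreasing in $p$, and Parseval's Identity states that $\|f\|_2^2=\sum_I\hat f(I)^2$. The Hypercontractive Inequality \cite{Bon,OD} bounds $\|f\|_q/\|f\|_p$ for $q>p>1$ in terms of $p$, $q$ and the degree.

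Gutin and Yeo \cite{GY}, improving on a fourth moment estimate of \cite{GKSY}, showed that for $q>p\ge2$ the width can take the place of the degree. Their results are Theorems \ref{t42} and \ref{t2r} and Corollary \ref{cor} below. For Theorem \ref{t42} they count quadruples of terms. For the general inequality, Theorem \ref{t2r}, they split each product of $2r$ terms into minimally even multisets and select $r$ dominant factors. They then count the products with a given selection and compare multinomial coefficients. We have not found another proof of Theorem \ref{t2r} in the literature.

We obtain both theorems, with their original coefficients, from Lemma \ref{main}. The idea is to bound the Fourier coefficients of $f^k$ by those of $f^{k-1}$. If a product of $k$ terms contains the variable $x_i$, then so does one of its factors. For width $\rho$, there are $k$ positions for that factor and at most $\rho$ choices of it. The other $k-1$ factors stay inside $f^{k-1}$ and are never examined, so no products have to be classified or counted.

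The closest earlier argument is that of Kirshner and Samorodnitsky \cite[Proposition 1.1]{KS}, which is of a kind going back to Rudin \cite{Rud}. Applying Cauchy--Schwarz to the coefficients of $f^2$, they show that $\|f\|_4^4\le(1+M)\|f\|_2^4$ if each nonempty set is the symmetric difference of at most $M$ ordered pairs from $\cal F$. The count in \cite{GY} gives $M\le2\rho$. The case $k=2$ of our lemma amounts to these two observations, and we claim no new idea for the fourth moment alone. Counting representations in this way fails for $k\ge3$: a set $J\in\cal F$ equals $J\sd I\sd I$ for every $I\in\cal F$, where $\sd$ denotes symmetric difference. Our contribution is the recursive form of the argument, which works for all $k\ge 2$. Two of its ingredients are standard: passing to non-negative coefficients \cite{HL}, and bounding moments recursively through the variances of powers (cf. \cite{AS}).

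Gutin and Yeo also conjectured that $\|f\|_{2r}\le c\sqrt{r\rho}\,\|f\|_2$ for an absolute constant $c$ and all positive integers $r$ and $\rho$. Theorem \ref{tgauss} gives this with $c=1$ and strengthens Theorem \ref{t2r}. Its proof adapts the usual induction for Bonami's lemma \cite[Section 9.1]{OD}. The conjecture with some constant can also be deduced from Finner's inequality \cite{Fin} (cf. the tail bounds for read-$k$ families in \cite{GLSS}). That deduction gives $\rho^r$ instead of $\rho^{r-1}$ in the $2r$th moment, so it does not yield Theorem \ref{t2r}. Square function estimates \cite{Pal,GPRY} lead to the correct power of $\rho$, but the work is then done by the quoted estimate. Our proofs use none of these results.

\section{Fourier Coefficients of Powers}

Since $\chi_I\chi_K=\chi_{I\sd K}$, for every positive integer $k$ we have
\begin{equation}\label{conv}
\widehat{f^k}(J)=\sum_{I_1\sd\cdots\sd I_k=J}\hat f(I_1)\cdots\hat f(I_k).
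\end{equation}
The case $J=\emptyset$ shows that $\Exp[f^k]$ does not decrease when each $\hat f(I)$ is replaced by $|\hat f(I)|$. This replacement preserves $\cal F$ and $\|f\|_2$. Hence, in Theorems \ref{t42} and \ref{t2r} we may assume that all Fourier coefficients of $f$ are non-negative.

For distinct sets $I,K\subseteq[n]$, write $I\succ K$ if the largest element of $I\sd K$ lies in $I$. Exactly one of $I\succ K$ and $K\succ I$ holds.

\begin{lemma}\label{main}
Suppose that $f$ has width $\rho$ and non-negative Fourier coefficients. Let $k\ge2$ be an integer and let $g=f^{k-1}$. Then
$$\Exp[f^{2k}]\le\|f\|_2^2\|g\|_2^2+k^2\rho\sum_{I\succ K}\hat f(I)^2\hat g(K)^2.$$
\end{lemma}

\begin{proof}
By Parseval's Identity, $\Exp[f^{2k}]=\sum_J\widehat{f^k}(J)^2$. The set $J=\emptyset$ contributes $(\Exp[fg])^2\le\|f\|_2^2\|g\|_2^2$.

Let $J\ne\emptyset$ and $i=\max J$. In each term of (\ref{conv}), at least one of the $k$ sets $I_1,\ldots,I_k$ contains $i$. The terms are non-negative, so by symmetry
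$$0\le\widehat{f^k}(J)\le k\sum_{I\ni i}\hat f(I)\,\hat g(I\sd J).$$
The last sum has at most $\rho$ non-zero terms. Thus, by Cauchy--Schwarz,
$$\widehat{f^k}(J)^2\le k^2\rho\sum_{I\ni i}\hat f(I)^2\,\hat g(I\sd J)^2.$$
Now sum over $J\ne\emptyset$ and substitute $K=I\sd J$. The condition $\max J\in I$ becomes $I\succ K$.
\end{proof}

\section{(4,2)-Hypercontractive Inequality}

\begin{theorem}[\cite{GY}]\label{t42}
If $f$ has width $\rho\ge0$ and $m\ge1$ terms, then
$$\|f\|_4\le\Big(2\rho+1-\frac{2\rho}{m}\Big)^{1/4}\|f\|_2.$$
\end{theorem}

\begin{proof}
Apply Lemma \ref{main} with $k=2$, so that $g=f$. By Cauchy--Schwarz, $\sum_I\hat f(I)^4\ge\|f\|_2^4/m$, and therefore
$$\Exp[f^4]\le\|f\|_2^4+2\rho\Big(\|f\|_2^4-\sum_I\hat f(I)^4\Big)\le\Big(1+2\rho-\frac{2\rho}{m}\Big)\|f\|_2^4.\qedhere$$
\end{proof}

As shown in \cite{GY}, equality holds for $1+\sum_{i=1}^nx_i$ and for $\prod_{i=1}^n(1+x_i)$.

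\section{Hypercontractive Inequality}

\begin{theorem}[\cite{GY}]\label{t2r}
If $f$ has width $\rho\ge1$ and $r$ is a positive integer, then
$$\|f\|_{2r}\le((2r)!\rho^{r-1})^{1/(2r)}\|f\|_2.$$
\end{theorem}

\begin{proof}
The sum in Lemma \ref{main} is at most $\|f\|_2^2\|g\|_2^2$. Hence, for $k\ge2$,
$$\Exp[f^{2k}]\le(1+k^2\rho)\,\|f\|_2^2\,\Exp[f^{2k-2}]\le 2k(2k-1)\rho\,\|f\|_2^2\,\Exp[f^{2k-2}].$$
Start from $\Exp[f^2]=\|f\|_2^2$ and apply this for $k=2,\ldots,r$.
\end{proof}

The exponent of $\rho$ cannot be lowered. Indeed, $f=\prod_{i=1}^n(1+x_i)$ has width $\rho=2^{n-1}$. It equals $2^n$ at one point and vanishes elsewhere, so $\Exp[f^{2r}]=(2\rho)^{r-1}\|f\|_2^{2r}$.

\begin{corollary}[\cite{GY}]\label{cor}
If $f$ has width $\rho\ge1$, $q>p\ge2$ and $r=\lceil q/2\rceil$, then $\|f\|_q\le((2r)!\rho^{r-1})^{1/(2r)}\|f\|_p$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{t2r} with $\|f\|_q\le\|f\|_{2r}$ and $\|f\|_2\le\|f\|_p$.
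\end{proof}

\section{Conjecture of Gutin and Yeo}

The proof of the results of \cite{GY} stated above is now complete. This section gives an independent argument, which improves Theorem \ref{t2r} but does not recover Theorem \ref{t42}. Write $c_r=(2r-1)!!=(2r)!/(2^rr!)$, so that $c_0=1$.

\begin{theorem}\label{tgauss}
If $f$ has width at most $\rho$, where $\rho\ge1$, then for every positive integer $r$,
$$\Exp[f^{2r}]\le(2r-1)!!\,\rho^{r-1}\|f\|_2^{2r}.$$
\end{theorem}

\begin{proof}
We use induction on $n$, for all $r$ at once. If $n=0$, then $f$ is constant and the bound holds. Otherwise, write $f=g+x_nh$, where $g$ and $h$ do not depend on $x_n$. Put $a=\|g\|_2^2$ and $b=\|h\|_2^2$, so that $a+b=\|f\|_2^2$. The width of $g$ is at most $\rho$. The function $h$ has at most $\rho$ terms, so $h^2\le\rho b$ at every point by Cauchy--Schwarz. It follows that
$$\Exp[g^{2r-2j}h^{2j}]\le c_{r-j}\,\rho^{r-1}a^{r-j}b^j\qquad(0\le j\le r).$$
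For $j<r$, use $h^{2j}\le(\rho b)^j$ and the induction hypothesis for $g$. For $j=r$, use $h^{2r}\le(\rho b)^{r-1}h^2$.

Odd powers of $x_n$ have mean zero, and $\binom{2r}{2j}c_{r-j}=\binom rj c_r/c_j\le\binom rj c_r$. Therefore
$$\Exp[f^{2r}]=\sum_{j=0}^r\binom{2r}{2j}\Exp[g^{2r-2j}h^{2j}]\le c_r\rho^{r-1}\sum_{j=0}^r\binom rj a^{r-j}b^j=c_r\rho^{r-1}\|f\|_2^{2r}.\qedhere$$
\end{proof}

Thus $(2r)!$ may be replaced by $(2r-1)!!$ in Corollary \ref{cor} as well. For $\rho=1$ this coefficient is optimal. Indeed, as noted in \cite{GY}, the function $f=\sum_{i=1}^nx_i$ has $\|f\|_2^{2r}=n^r$ and $\Exp[f^{2r}]\ge c_r\,n(n-1)\cdots(n-r+1)$, and $n$ may be arbitrarily large.

\begin{corollary}\label{conj}
If $f$ has width $\rho\ge1$ and $r$ is a positive integer, then $\|f\|_{2r}\le\sqrt{r\rho}\,\|f\|_2$.
\end{corollary}

\begin{proof}
The numbers $1,3,\ldots,2r-1$ have arithmetic mean $r$, so their product $c_r$ is at most $r^r$. Apply Theorem \ref{tgauss}.
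\end{proof}

The following example shows that Corollary \ref{conj} is tight up to a constant factor whenever $r\ge\rho$. Take $\lfloor2r/(\rho+1)\rfloor$ disjoint complete graphs, each on $\rho+1$ vertices. Together they have $n$ vertices, where $r\le n\le2r$, and $m=n\rho/2$ edges. Let $f$ be the sum of $x_ix_j$ over all edges $ij$. Then $f$ has width $\rho$, $\|f\|_2=\sqrt m$ and $f(1,\ldots,1)=m$. Hence
$$\|f\|_{2r}\ge2^{-n/(2r)}m\ge m/2\ge\sqrt{r\rho/8}\,\|f\|_2.$$

\section{Further Research}

We do not know whether every $f$ of width $\rho\ge1$ satisfies
$$\Exp[f^{2r}]\le\|f\|_2^{2r}\prod_{k=1}^{r-1}(2k\rho+1)$$
for all positive integers $r$. This holds for $r=2$ by Theorem \ref{t42} and for $\rho=1$ by Theorem \ref{tgauss}.

\end{document}
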